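\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calK}{\mathcal K}
\newcommand{\calN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xtp}{X_{\mathrm{tp}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Strict Dissipativity and Turnpike for Constrained LQ Problems\\ beyond Detectability and KKT Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
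We characterize strict dissipativity at a possibly boundary steady state for discrete-time LQ problems with convex cost, positive definite control weight, and a closed convex constraint set whose projection on the state space is closed. Strict dissipativity is equivalent to a local lower bound on the accumulated cost together with three static conditions. The lower bound follows from the KKT conditions. If $1$ is not an unobservable eigenvalue, it also follows from a weaker integral condition on a duality gap, and this decay requirement on the gap is sharp. Given the lower bound, the static conditions are necessary for the measure turnpike property on a relative neighborhood of the steady state, and sufficient for it under a reachability assumption.
\end{abstract}

\section{Introduction}
An Optimal Control Problem (OCP) has the turnpike property when its solutions spend all but a bounded amount of time near a fixed reference, however long the horizon is. The idea goes back to the growth models of Ramsey \cite{Ramsey} and von Neumann \cite{Neumann}, and the name to Dorfman, Samuelson and Solow \cite{DSS}. The surveys \cite{FG,TZ} describe its development in control theory and its role in Model Predictive Control (MPC).

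A standard way to prove the property is through dissipativity in the sense of Willems \cite{Willems}, with the stage cost as supply rate. This approach was developed for economic MPC in \cite{Diehl,Angeli}, and Gr\"une \cite{Gruene} derived the turnpike property from strict dissipativity and a reachability condition. Converse results for nonlinear systems, under controllability assumptions, are given in \cite{GM,FKJB}. For linear dynamics and convex constraints, strict convexity of the cost and Slater's condition yield strict dissipativity \cite{Damm}. For Linear Quadratic (LQ) problems, Gr\"une and Guglielmi \cite{GG,GGcont} obtained exact spectral criteria when there are no constraints or the reference is an interior point; see \cite{GPS,GL} for unconstrained problems in Hilbert spaces. Sufficient conditions for indefinite costs, whose optimal steady states are often on the boundary, appear in \cite{Berberich}. In continuous time, active control constraints are treated under detectability in \cite{Esteve}, and unconstrained strongly convex problems without stabilizability in \cite{SunYuan}.

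The closest work to ours is that of Li and Guglielmi \cite{LG}, where the reference may lie on the boundary of a general convex constraint set. Their main result \cite[Theorem 7]{LG} has two hypotheses: the KKT conditions hold at the optimal steady state, and no unobservable eigenvalue has modulus one. It concludes strict pre-dissipativity, and strict dissipativity if the system is detectable. These conditions are only sufficient. Constraints can block unobservable motions, and a storage function can exist when the steady state problem has no multiplier.

We replace both hypotheses by conditions that are necessary and sufficient. We work in the setting of \cite{LG}, recalled in Section \ref{setting}, and prove the following.
\begin{itemize}
\item Strict pre-dissipativity holds if and only if the cost is bounded below along trajectories near the reference (G), the reference is the unique optimal steady state (H1), and a Hautus test holds on the smallest face of the constraint set containing the reference (H2). Strict dissipativity requires exactly one more condition, a sign condition on unstable unobservable recession directions (H3). See Theorem \ref{main}. Under the KKT conditions (G) is automatic, so the criterion is then entirely static.
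\item Let $\delta(\Lambda)$ be the local duality gap of the steady state problem when the multiplier has norm at most $\Lambda$. The KKT conditions force $\delta$ to vanish for large $\Lambda$. If $1$ is not an unobservable eigenvalue, then $\int_1^\infty\sqrt{\delta(\Lambda)}\,d\Lambda<\infty$ already gives (G) and (H1). For every nonincreasing bound on $\delta$ that violates this condition, both strict pre-dissipativity and the turnpike property can fail. See Theorem \ref{dini}.
\item Under (G) and a reachability assumption, (H1)--(H3) characterize the measure turnpike property on bounded relative neighborhoods of the reference. See Theorem \ref{turnpike}.
\end{itemize}

Section \ref{setting} fixes the problem and the definitions. Section \ref{steady} introduces the conditions on the steady state and proves the basic estimate. Section \ref{results} contains the three theorems and ends with two examples.

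\section{Mathematical setting}\label{setting}
Let $S\subset\R^n\times\R^m$ be closed and convex, and let $X$ be its projection on $\R^n$. We assume throughout that $X$ is closed, as it is when $S$ is compact, polyhedral or a product set. Given $x_0$ and $N$, the OCP is
\begin{equation}\label{ocp}
\text{minimize }\ J=\sum_{i=0}^{N-1}\ell(x_i,u_i)\quad\text{subject to}\quad x_{i+1}=Ax_i+Bu_i,\quad (x_i,u_i)\in S,\quad x_N\in X,
\end{equation}
where
\[
\ell(x,u)=\|Cx\|^2+\|Ku\|^2+2z^Tx+2v^Tu+\mathrm{const}
\]
and $K$ is invertible. Norms are Euclidean. We write $w=(x,u)$ and $x^+=Ax+Bu$, and fix $\kappa\ge1$ with $\|x^+\|\le\kappa\|w\|$. Subscripts denote time, and $x^{(k)}$ is the $k$th coordinate of $x$.

A \emph{steady state} is a point $w\in S$ with $x^+=x$. We fix one, $(x_e,u_e)$, and call it the \emph{reference}. From now on we translate the reference to the origin and subtract $\ell(x_e,u_e)$ from the cost. The dynamics are unchanged, $0\in S$, and $\ell=q+h$ with
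\[
q(w)=\|Cx\|^2+\|Ku\|^2,\qquad h(w)=2(C^TCx_e+z)^Tx+2(K^TKu_e+v)^Tu.
\]

A \emph{path} of length $N\ge0$ consists of states $x_0,\dots,x_N$ and controls $u_0,\dots,u_{N-1}$ that obey the dynamics and satisfy $w_i=(x_i,u_i)\in S$ for $i<N$. It is \emph{admissible} if $x_N\in X$. Its cost is $J$, and sums along it run over $0\le i<N$ unless indicated. We abbreviate $\sum q(w_i)$ to $\sum q$, and likewise for other functions. Convex combinations of paths of equal length are paths. In particular, a path may be multiplied by any $\theta\in[0,1]$. Since $K$ is invertible, paths of length at most $l$ satisfy
\begin{equation}\label{short}
\sum\|w_i\|\le c(l)\Big(\|x_0\|+\big(\textstyle\sum q\big)^{1/2}\Big).
\end{equation}
Also, $J$ is strongly convex in the controls, so \eqref{ocp} has a unique solution whenever it is feasible. The letter $c$ denotes positive constants that are independent of the path and may change from line to line.

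Let $\calK$ be the class of continuous, strictly increasing functions $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. The next two definitions are those of \cite{LG}.

\begin{defn}
The OCP is \emph{strictly pre-dissipative} at the reference if there are $\alpha\in\calK$ and $V:\R^n\to\R$, bounded on bounded sets, with
\begin{equation}\label{diss}
V(x^+)-V(x)\le\ell(w)-\alpha(\|w\|)\qquad\forall w\in S.
\end{equation}
It is \emph{strictly dissipative} if $V$ can also be chosen bounded below on $X$.
\end{defn}

\begin{defn}
The OCP has the \emph{measure turnpike property} at the reference on $\Xtp\subset X$ if for each $\eps>0$ there is $N_\eps$ such that every optimal path starting in $\Xtp$, of any length, has $\|w_i\|^2>\eps$ for at most $N_\eps$ indices $i$.
\end{defn}

\section{Constrained optimal steady state}\label{steady}
The unobservable subspace $\calN=\bigcap_{k=0}^{n-1}\ker CA^k$ splits into $A$-invariant subspaces
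\[
\calN=E_s\oplus E_c\oplus E_u,
\]
corresponding to eigenvalues of modulus less than, equal to and greater than one. The eigenvalues of $A|_\calN$ are called \emph{unobservable}. We write $A_u=A|_{E_u}$.

The constraints enter through two objects. The first is
\[
F=\{x\in\R^n\mid(tx,0)\in S\text{ and }(-tx,0)\in S\text{ for some }t>0\}.
\]
It consists of the $x$ for which $(x,0)$ is parallel to the smallest face of $S$ containing the reference. By convexity, $F$ is a subspace and $(x,0)\in S$ for all sufficiently small $x\in F$.

For the second, let $S_\infty=\{w\mid tw\in S\ \forall t\ge0\}$ be the recession cone of $S$, and define $X_\infty$ likewise. Then $S+S_\infty=S$ and $X+X_\infty=X$ \cite[Section 8]{Rock}. Set
\[
\calC=\{\xi\in E_u\cap X_\infty\mid(A_u^{-k}\xi,0)\in S_\infty\ \forall k\ge1\}.
\]
This is a convex cone with $A_u^{-1}\calC\subset\calC$. The linear function $\psi(\xi)=2z^T(A_u-I)^{-1}\xi$ on $E_u$ satisfies
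\begin{equation}\label{psi}
\ell(\xi,0)=h(\xi,0)=\psi(A\xi)-\psi(\xi)\qquad\forall\xi\in E_u.
\end{equation}

\begin{defn}
We consider the following conditions on the reference.
\begin{itemize}
\item[(G)] There are $r,M>0$ such that $J\ge-M$ for every path with $\|w_i\|\le r$ for all $i$.
\item[(H1)] $\ell(w)>0$ for every steady state $w\ne0$.
\item[(H2)] If $\xi\in F+\mathrm iF$, $C\xi=0$ and $A\xi=\gamma\xi$ with $|\gamma|=1$, then $\xi=0$.
\item[(H3)] $\psi(\xi)>0$ for every $\xi\in\calC\setminus\{0\}$.
\end{itemize}
\end{defn}

Condition (G) is a local form of the non-averaged steady state optimality of \cite{GM}. By the \emph{KKT conditions} we mean the existence of $\lambda\in\R^n$ with
\begin{equation}\label{kkt}
\ell(w)+\lambda^T(x^+-x)\ge0\qquad\forall w\in S.
\end{equation}
The subdifferential form used in \cite{LG} implies \eqref{kkt} by convexity. Summing \eqref{kkt} along a path gives (G).

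The first two lemmas explain the meaning of (H1) and (H2).

\begin{lem}\label{obstruction}
Assume (G).
\begin{enumerate}
\item[(a)] If (H1) fails, there is a steady state $(\xi,0)\neq0$ with $A\xi=\xi$, $C\xi=0$ and $h(\xi,0)=0$.
\item[(b)] If (H1) or (H2) fails, then for each $r'>0$ there are a sequence $(\xi_k)_{k\in\Z}$ in $E_c$ and a linear function $\varphi$ such that $\inf_k\|\xi_k\|>0$ and, for all $k$,
\[
\xi_{k+1}=A\xi_k,\qquad\|\xi_k\|\le r',\qquad(\xi_k,0)\in S,\qquad\ell(\xi_k,0)=\varphi(\xi_{k+1})-\varphi(\xi_k).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $w$ be a steady state. For small $\theta>0$, condition (G) applies to constant paths at $\theta w$ of any length. Hence $0\le\ell(\theta w)\le\theta\ell(w)$. If (H1) fails, some steady state $w\ne0$ therefore has $\ell(w)=0$. Then $0\le\ell(w/2)=-q(w)/4$, so $q(w)=h(w)=0$. This proves (a).

(b) If (H1) fails, take a constant sequence equal to a small positive multiple of the vector in (a), and $\varphi=0$. Otherwise let $\xi\neq0$ and $\gamma$ violate (H2), with $\xi$ real if $\gamma$ is real. We have $\gamma\ne1$, since otherwise $(\pm t\xi,0)$ would be steady states with opposite costs for small $t$. Put $\xi_k=t\re(\gamma^k\xi)\in F$ with $t>0$ small. These vectors are bounded away from zero, because $\re\xi$ and $\im\xi$ are independent when $\gamma$ is not real. The map $A-I$ is invertible on their span, and we take $\varphi(y)=h((A-I)^{-1}y,0)$ there.
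\end{proof}

\begin{lem}\label{orbit}
Assume (H1) and (H2). If $\xi\in E_c\setminus\{0\}$ and $(A^k\xi,0)\in S$ for all $k\ge0$, then
\[
\sup_{l}\ \sum_{k<l}h(A^k\xi,0)=+\infty.
\]
\end{lem}
\begin{proof}
By the Jordan decomposition, there is an integer $d\ge0$ such that
\[
A^k\xi=k^d\sum_{|\gamma|=1}\gamma^k\eta_\gamma+o(k^d).
\]
Here $A\eta_\gamma=\gamma\eta_\gamma$ and $C\eta_\gamma=0$, only finitely many $\eta_\gamma$ are nonzero, and at least one is. For every $|\gamma|=1$ it follows that
\begin{equation}\label{mean}
l^{-d-1}\sum_{k<l}\gamma^{-k}A^k\xi\longrightarrow\frac{\eta_\gamma}{d+1}\qquad(l\to\infty).
\end{equation}
In particular, $\eta_1$ is real. For $\omega\in\mathbb C$ with $|\omega|\le1$, the weights $\frac12l^{-d-1}(1+\re(\omega\gamma^{-k}))$, $0\le k<l$, are nonnegative and have sum at most one. Since $S$ is closed, convex and contains $0$, we obtain
\begin{equation}\label{inS}
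\frac1{2(d+1)}\big(\eta_1+\re(\omega\eta_\gamma),\,0\big)\in S.
\end{equation}

Suppose the supremum is finite. Then $h(\eta_1,0)\le0$ by \eqref{mean}. For $\omega=0$, the point \eqref{inS} is a steady state of nonpositive cost, so $\eta_1=0$ by (H1). The choices $\omega=\pm1,\pm\mathrm i$ now give $\eta_\gamma\in F+\mathrm iF$. By (H2) all $\eta_\gamma$ vanish, a contradiction.
\end{proof}

Let $\Pi$ be the orthogonal projection onto $E_c^\perp$, and put
\[
p(w)=\|\Pi x\|^2+\|u\|^2,\qquad\hat p(w)=\frac{p(w)}{\sqrt{1+p(w)}}.
\]
We have $\sqrt p\le1+\hat p$, and $\hat p(\theta w)\le\theta\hat p(w)$ for $\theta\in[0,1]$. The first part of the next lemma is the matrix inequality of \cite[Theorem 6.1]{GG}, applied modulo $E_c$. We include a short proof.

\begin{lem}\label{lyap}
There are a symmetric matrix $P=\Pi P\Pi$ and $c_1>0$ with
\begin{equation}\label{P}
(x^+)^TPx^+-x^TPx\le c_1q(w)-p(w)\qquad\forall w\in\R^{n+m}.
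\end{equation}
If $(A,C)$ is detectable, $P$ can be taken positive definite. Moreover, without any detectability assumption, every path satisfies
\begin{equation}\label{huber}
\sum\hat p\le c\Big(\sum q+\|x_0\|+\|x_N\|\Big).
\end{equation}
\end{lem}
\begin{proof}
We have $\Pi A=\Pi A\Pi$ and $C=C\Pi$. Thus the pair $(\Pi A,C)$ on $E_c^\perp$ has unobservable subspace $\Pi(E_s\oplus E_u)$, and none of its unobservable eigenvalues has modulus one. Placing the observable eigenvalues at zero, we find $L$ such that the operator $D=\Pi A+LC$ on $E_c^\perp$ has no eigenvalue of modulus one. Split $y\in E_c^\perp$ into its stable and unstable parts $y_s,y_u$ for $D$, and define the quadratic form
\[
\Phi(y)=\sum_{k\ge0}\|D^ky_s\|^2-\sum_{k\ge1}\|D^{-k}y_u\|^2.
\]
Then $\Phi(Dy)-\Phi(y)=-\|y_s\|^2-\|y_u\|^2\le-\frac12\|y\|^2$. Since $\Pi x^+=D\Pi x+\Pi Bu-LCx$, Young's inequality gives
\[
\Phi(\Pi x^+)-\Phi(\Pi x)\le-\tfrac14\|\Pi x\|^2+cq(w).
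\]
As $\|u\|^2\le cq(w)$, the form $x^TPx=4\Phi(\Pi x)$ satisfies \eqref{P}. In the detectable case $\Pi=I$ and $D$ is stable, so $P$ is positive definite.

Next let $U(x)=f(x^TPx)$, where $f(t)=\int_0^t(1+|s|)^{-1/2}ds$. Then $|U(x)|\le c\|x\|$. Choose $c_2\ge1$ such that both $|x^TPx|$ and $|(x^+)^TPx^+|$ are at most $c_2p(w)$. If $c_1q\ge p/2$, then $U(x^+)-U(x)\le c_1q\le2c_1q-p/2$, because $f$ is increasing and $1$-Lipschitz. If $c_1q<p/2$, then \eqref{P} and the mean value theorem give $U(x^+)-U(x)\le-p/(2\sqrt{1+c_2p})$. In both cases
\[
U(x^+)-U(x)\le2c_1q(w)-\frac{\hat p(w)}{2\sqrt{c_2}},
\]
and summation proves \eqref{huber}.
\end{proof}

The following estimate turns the local, non-strict bound (G) into a global and strict one.

\begin{prop}\label{key}
Assume (G), (H1) and (H2). There are a convex $\alpha\in\calK$ and $c_0>0$ such that every path satisfies
\begin{equation}\label{keyest}
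J\ge\sum\big(\tfrac12q(w_i)+\alpha(\|w_i\|)\big)-c_0\big(1+\|x_0\|+\|x_N\|\big).
\end{equation}
\end{prop}
\begin{proof}
Let $r,M$ be as in (G) and fix $\eps\in(0,r]$. For integers $j\ge1$ put
\[
f_j(w)=h(w)+j\big(q(w)+\hat p(w)\big)-\|w\|/j.
\]

\emph{Step 1: a departure from the reference has a definite cost.} We claim that for some $j$, every path of length $j$ with $\|w_0\|\ge\eps$ satisfies
\begin{equation}\label{block}
\sum_{i<l}f_j(w_i)\ge M\qquad\text{for some }l\in\{1,\dots,j\}.
\end{equation}
Otherwise, for each $j$ there is such a path $w^j$ whose partial sums are all less than $M$. Since $f_j(\theta w)\le\theta f_j(w)$ for $\theta\in[0,1]$, we may scale it so that $\|w_0^j\|=\eps$.

Fix $l$, and for $j\ge l$ let $\sigma_j=\sum_{i<l}(q+\hat p)(w_i^j)$. By \eqref{short},
\[
j\sigma_j\le M+(\|h\|+1)\,c(l)\,(\eps+\sqrt{\sigma_j}),
\]
so $\sigma_j\to0$. Hence $u_i^j\to0$ for each $i$, and $\Pi x_0^j\to0$. Along a subsequence, $x_0^j\to\xi\in E_c$ with $\|\xi\|=\eps$, and $w_i^j\to(A^i\xi,0)\in S$ for each $i$. Dropping the nonnegative term $j\sigma_j$ and passing to the limit gives $\sum_{i<l}h(A^i\xi,0)\le M$ for every $l$. This contradicts Lemma \ref{orbit}.

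\emph{Step 2: cutting a path into pieces.} Fix $j$ as in Step 1. For a constant $a\ge j$, chosen below, set
\[
\phi(w)=h(w)+jq(w)+a\hat p(w)-(\|w\|-\eps)_+/j.
\]
Then $\phi\ge f_j$ everywhere, and $\phi(w)\ge\ell(w)$ when $\|w\|<\eps$.

Given a path, remove its maximal initial run of pairs with $\|w_i\|<\eps$, which may be empty. If at least $j$ pairs remain, remove the initial block supplied by \eqref{block} and repeat. Each run contributes at least $-M$ to $\sum\phi$ by (G), and the block after it contributes at least $M$. The process ends with one unmatched run, followed by a tail of fewer than $j$ pairs.

Consider the finite-dimensional space of all solutions of the dynamics of a fixed length $l<j$. On it, $\|x_l\|+\sum_{i<l}\sqrt{p(w_i)}$ is a norm. Indeed, if it vanishes and $l\geq1$, then all controls vanish, $x_0\in E_c$ and $A^lx_0=0$, whence $x_0=0$. So there is $c'$, independent of $a$, with
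\[
\sum_{\rm tail}\|w_i\|\le c'\Big(\|x_N\|+j+\sum_{\rm tail}\hat p\Big).
\]
With $a=\max\{j,(\|h\|+1)c'\}$, the tail contributes at least $-a(\|x_N\|+j)$. Thus $\sum\phi\ge-M-a(\|x_N\|+j)$. Using \eqref{huber}, we obtain constants $a_\eps\ge1$ and $b_\eps=1/j\in(0,1]$ such that every path satisfies
\begin{equation}\label{epsest}
\sum h\ge b_\eps\sum(\|w_i\|-\eps)_+-a_\eps\Big(\sum q+1+\|x_0\|+\|x_N\|\Big).
\end{equation}

\emph{Step 3: reducing the coefficient of $q$.} Apply \eqref{epsest} with $\eps=r$ to the path multiplied by $\theta=1/(4a_r)$, and divide by $\theta$. This gives
\begin{equation}\label{scaled}
\sum h\ge-\tfrac14\sum q-4a_r^2\big(1+\|x_0\|+\|x_N\|\big).
\end{equation}
For $k\ge1$ let $\tau_k=2^{-k}/(4a_{r/k})$, so that $\sum_k\tau_k\le\sum_k\tau_ka_{r/k}=\frac14$. Add the inequalities \eqref{epsest} for $\eps=r/k$ with weights $\tau_k$, and \eqref{scaled} with weight $1-\sum_k\tau_k$. The result is
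\[
\sum h\ge\sum\alpha(\|w_i\|)-\tfrac12\sum q-c_0\big(1+\|x_0\|+\|x_N\|\big),\qquad\alpha(t)=\sum_{k\ge1}\tau_kb_{r/k}(t-r/k)_+ .
\]
The function $\alpha$ is convex and Lipschitz, vanishes at $0$, and is positive for $t>0$. Hence $\alpha\in\calK$. Adding $\sum q$ to both sides proves \eqref{keyest}.
\end{proof}

\section{Main results}\label{results}

\begin{thm}\label{main}
In the setting of Section \ref{setting}, the following hold.
\begin{enumerate}
\item[(i)] The OCP is strictly pre-dissipative at the reference if and only if (G), (H1) and (H2) hold.
\item[(ii)] It is strictly dissipative at the reference if and only if (G), (H1), (H2) and (H3) hold.
\end{enumerate}
In both cases one can take $\alpha$ convex and $|V(x)|\le c(1+\|x\|)$. If the KKT conditions hold, (G) can be omitted from both statements.
\end{thm}
\begin{proof}
\emph{Necessity.} Summing \eqref{diss} along a path gives
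\begin{equation}\label{summed}
V(x_N)+\sum\alpha(\|w_i\|)\le V(x_0)+J.
\end{equation}
Since $V$ is bounded on bounded sets, (G) follows. If (H1) or (H2) failed, the paths $(\xi_i,0)_{i<N}$ of Lemma \ref{obstruction}(b) would have bounded states and bounded cost, while $\sum\alpha(\|w_i\|)\to\infty$ as $N\to\infty$. This contradicts \eqref{summed}.

Suppose that (H3) fails, and take $\xi\in\calC\setminus\{0\}$ with $\psi(\xi)\le0$. The path $x_i=A_u^{i-N}\xi/\|A_u^{-N}\xi\|$, $u_i=0$, is admissible and has $\|x_0\|=1$. By \eqref{psi}, its cost is $\psi(x_N)-\psi(x_0)\le\|\psi\|$. Also, $\|x_i\|\ge1/\sup_{k\geq0}\|A_u^{-k}\|>0$. By \eqref{summed}, $V(x_N)\to-\infty$ as $N\to\infty$. So no function $V$ in \eqref{diss} is bounded below on $X$.

\emph{Sufficiency in (i).} We use the available storage construction of \cite{Willems} with a terminal penalty. With $\alpha$ and $c_0$ from Proposition \ref{key}, let
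\[
V(x)=\sup\Big\{\sum\big(\tfrac12q(w_i)+\alpha(\|w_i\|)\big)-J-c_0\|x_N\|\Big\},
\]
where the supremum is over all paths starting at $x$, including the path of length zero. By \eqref{keyest}, $-c_0\|x\|\le V(x)\le c_0(1+\|x\|)$. Placing a pair $w\in S$ in front of the paths that start at $x^+$ shows that
\begin{equation}\label{halfq}
V(x^+)-V(x)\le\ell(w)-\tfrac12q(w)-\alpha(\|w\|).
\end{equation}

\emph{Sufficiency in (ii).} We claim that for some integer $j\ge1$, every admissible path satisfies
\begin{equation}\label{coercive}
J\ge\|x_N\|/j-j(1+\|x_0\|).
\end{equation}
Otherwise, for each $j$ choose an admissible path $w^j$ violating \eqref{coercive}. Let $N_j$ be its length, $J_j$ its cost and $t_j=\|x^j_{N_j}\|$. Comparison with \eqref{keyest} gives
\begin{equation}\label{blow}
\sum\big(\tfrac12q(w_i^j)+\alpha(\|w_i^j\|)\big)+(j-c_0)(1+\|x_0^j\|)\le(c_0+1)t_j.
\end{equation}
Hence $t_j\to\infty$, $x_0^j/t_j\to0$ and $\sum q(w_i^j/t_j)\to0$. By \eqref{short}, this forces $N_j\to\infty$. Convexity gives $\alpha(t)\ge\alpha(1)(t-1)$, so for fixed $k$ and large $j$, \eqref{blow} implies
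\[
\sum_{i=1}^k\|w^j_{N_j-i}\|\le k+\frac{(c_0+1)t_j}{\alpha(1)}.
\]
Along a diagonal subsequence, $x^j_{N_j-k}/t_j\to\xi_k$ for every $k\ge0$, and the corresponding controls divided by $t_j$ tend to zero. The limits satisfy $\|\xi_0\|=1$, $\xi_0\in X_\infty$, $\sum_k\|\xi_k\|<\infty$ and
\[
A\xi_k=\xi_{k-1},\qquad C\xi_k=0,\qquad(\xi_k,0)\in S_\infty\qquad(k\ge1).
\]
Thus $\xi_k\in\calN$ for $k\ge n$, and then for all $k$ by invariance. The $E_s$-component of $\xi_k=A^i\xi_{k+i}$ vanishes, as we see by letting $i\to\infty$. The $E_c$-components form an orbit of $(A|_{E_c})^{-1}$ that tends to zero. They vanish too, since all eigenvalues of this map have modulus one. Therefore $\xi_k=A_u^{-k}\xi_0$ and $\xi_0\in\calC\setminus\{0\}$.

Apply \eqref{keyest} to the first $N_j-k$ pairs, and use $\ell\ge h$ on the last $k$. This gives
\[
\frac{t_j}{j}\ge J_j\ge-c_0\big(1+\|x_0^j\|+\|x^j_{N_j-k}\|\big)+\sum_{i=1}^kh(w^j_{N_j-i}).
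\]
Divide by $t_j$ and let $j\to\infty$. By \eqref{psi}, we get $0\ge-c_0\|\xi_k\|+\psi(\xi_0)-\psi(\xi_k)$. Letting $k\to\infty$ yields $\psi(\xi_0)\le0$, contrary to (H3). This proves \eqref{coercive}.

Choose $\theta\in(0,1)$ with $\theta c_0\le(1-\theta)/j$. Adding \eqref{keyest} and \eqref{coercive} with weights $\theta$ and $1-\theta$ gives
\[
J\ge\theta\sum\alpha(\|w_i\|)-c(1+\|x_0\|)
\]
for admissible paths. Now define
\[
W(x)=\sup\Big\{\theta\sum\alpha(\|w_i\|)-J-c_0\|x_N\|\,\mathbf 1_{\{x_N\notin X\}}\Big\},
\]
again over all paths starting at $x$. The last estimate for admissible paths and \eqref{keyest} for the others show that $W(x)\le c(1+\|x\|)$. The path of length zero shows that $W\ge0$ on $X$ and $W(x)\ge-c_0\|x\|$ everywhere. As before, $W$ satisfies \eqref{diss} with rate $\theta\alpha$.

The final assertion holds because \eqref{kkt} implies (G).
\end{proof}

\begin{rem}\label{recover}
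Theorem \ref{main} contains \cite[Theorem 7]{LG}. Suppose (G) holds and no unobservable eigenvalue has modulus one. Then (H2) is void, and (H1) follows from Lemma \ref{obstruction}(a). Detectability makes (H3) void as well. The quadratic rate in the proof in \cite{LG} is also retained under (G) alone. Indeed, here $p(w)=\|w\|^2$, so by \eqref{P} and \eqref{halfq} the function $V(x)+x^TPx/(2c_1)$ is a storage function with rate $t^2/(2c_1)$. It is bounded below in the detectable case.
\end{rem}

\begin{rem}
Without constraints, $F=\R^n$ and $\calC=E_u$. Then (H2) and (H3) together amount to detectability, in agreement with \cite{GG}. At the other end, (H2) is void if the reference is an extreme point of $S$, and (H3) is void if $X$ is bounded. For a polyhedron, $F$ is the common kernel of the state parts of the constraints active at the reference. In that case (H2) is the Hautus test on the unit circle with those rows appended to $C$.
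\end{rem}

We next give a static test for (G) that needs no multiplier. Let $S_1=\{w\in S\mid\|w\|\le1\}$ and
\begin{equation}\label{gap}
\delta(\Lambda)=\max_{w\in S_1}\big\{-\ell(w)-\Lambda\|x^+-x\|\big\}=\min_{\|\lambda\|\le\Lambda}\ \max_{w\in S_1}\big\{\lambda^T(x^+-x)-\ell(w)\big\}.
\end{equation}
The equality is the minimax theorem for continuous concave--convex functions on compact convex sets \cite[Section 37]{Rock}. The function $\delta$ is nonnegative and nonincreasing. Under \eqref{kkt} it vanishes for $\Lambda\ge\|\lambda\|$.

\begin{thm}\label{dini}
\begin{enumerate}
\item[(i)] Assume that $1$ is not an unobservable eigenvalue and that
\begin{equation}\label{D}
\int_1^\infty\sqrt{\delta(\Lambda)}\,d\Lambda<\infty.
\end{equation}
Then (G) and (H1) hold. Consequently, strict pre-dissipativity is equivalent to (H2), and strict dissipativity to (H2) and (H3).
\item[(ii)] Let $\beta:[1,\infty)\to(0,\infty)$ be nonincreasing with $\int_1^\infty\sqrt{\beta(\Lambda)}\,d\Lambda=\infty$. Then there is an OCP with $n=3$, $m=4$, compact $S$ and positive definite $q$, for which (H1)--(H3) hold, $\delta\le\beta$ on $[1,\infty)$, and every $x\in X$ can be steered to the reference in one admissible step. This OCP is not strictly pre-dissipative and does not have the measure turnpike property on $X$ at the reference.
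\end{enumerate}
\end{thm}
\begin{proof}
(i) \emph{Step 1: gluing approximate multipliers.} For $j\ge0$ let $r_j=\sqrt{\delta(2^j)}$. By \eqref{D} and monotonicity, $\sum_j2^jr_j<\infty$. By \eqref{gap}, there are $\lambda_j$ with $\|\lambda_j\|\le2^j$ and
\begin{equation}\label{approx}
\lambda_j^T(x^+-x)\le\ell(w)+r_j^2\qquad\forall w\in S_1.
\end{equation}
Fix $k$, and set $V_k(x)=\lambda_k^Tx$ and $b_k=0$. For $j=k-1,\dots,0$ define
\[
b_j=b_{j+1}+\kappa r_j\|\lambda_{j+1}-\lambda_j\|,\qquad
V_j(x)=\max\Big\{\lambda_j^Tx-b_j,\ \min\big\{V_{j+1}(x),\ \lambda_j^Tx+b_j\big\}\Big\}.
\]
Then $|V_j(x)-\lambda_j^Tx|\le b_j$ for all $j\le k$ and all $x$. If $j<k$ and $\|x\|\le\kappa r_j$, it follows that $|V_{j+1}(x)-\lambda_j^Tx|\le b_j$, and so $V_j(x)=V_{j+1}(x)$.

We prove by downward induction on $j$ that
\begin{equation}\label{glued}
V_j(x^+)\le V_j(x)+\ell(w)+\|w\|^2+r_k^2\qquad\forall w\in S_1.
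\end{equation}
For $j=k$ this follows from \eqref{approx}. Let $j<k$. If $\|w\|\le r_j$, then $V_j=V_{j+1}$ at both $x$ and $x^+$, and the induction hypothesis applies. If $\|w\|>r_j$, then $V_{j+1}$ and the two affine functions $\lambda_j^Tx\pm b_j$ all satisfy the inequality in \eqref{glued} at $w$. This inequality is preserved by maxima and minima, which completes the induction.

We have $b_0\le3\kappa\sum_j2^jr_j$, so $V_0$ is bounded on the ball of radius $\kappa$, uniformly in $k$. Sum \eqref{glued} for $j=0$ along a path in $S_1$, and let $k\to\infty$. This gives $\sum(\ell(w_i)+\|w_i\|^2)\ge-c$. Now apply this bound to the path multiplied by a small $\theta>0$, and divide by $\theta$. We find that for every $\eta>0$ there is $M_\eta$ such that all paths in $S_1$ satisfy
\begin{equation}\label{eta}
\sum\big(h(w_i)+\eta\|w_i\|^2\big)\ge-M_\eta.
\end{equation}

\emph{Step 2: averaging out $E_c$.} If $|\gamma|=1$ and $\gamma\ne1$, then $0$ is a convex combination of finitely many nonnegative powers of $\gamma$. Indeed, these powers either are the vertices of a regular polygon (two opposite points if $\gamma=-1$) or are dense in the circle. Multiply the corresponding polynomials over the eigenvalues of $A|_{E_c}$, with multiplicity. We obtain $\chi(t)=\sum_{k=0}^d\chi_kt^k$ with $\chi_k\ge0$, $\chi(1)=1$ and $\chi(A)=0$ on $E_c$. If $E_c=\{0\}$, take $\chi=1$.

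Consider a path in $S_1$. If $N\le d$, then $J\ge-d\|h\|$. If $N>d$, the pairs $\bar w_i=\sum_k\chi_kw_{i+k}$, $0\le i<N-d$, form a path in $S_1$, and
\[
\Big|\sum_{i<N}h(w_i)-\sum_{i<N-d}h(\bar w_i)\Big|\le d\|h\|.
\]
The state $\bar x_i$ equals $\chi(A)\Pi x_i$ plus a fixed linear function of $u_i,\dots,u_{i+d-1}$. Hence $\|\bar w_i\|^2\le c\sum_{k=0}^dp(w_{i+k})$. Summing \eqref{P}, we obtain $\sum_{i<N-d}\|\bar w_i\|^2\le c_3(\sum q+1)$. Then \eqref{eta}, applied to $\bar w$ with $\eta=1/c_3$, gives $J\ge-M_\eta-1-d\|h\|$. This is (G) with $r=1$. Condition (H1) follows from Lemma \ref{obstruction}(a), and the rest from Theorem \ref{main}.

\medskip
(ii) \emph{Step 1: a scalar sequence.} For $j\ge0$ now let $r_j=\min\{\sqrt{\beta(2^j)},2^{-j}\}$. This sequence is nonincreasing and tends to zero, and $\sum_j2^jr_j=\infty$. Writing $r_j=\sum_{k\ge j}(r_k-r_{k+1})$ shows that $\sum_j2^j(r_j-r_{j+1})=\infty$. Put
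\[
n_j=\big\lfloor2^j(r_j-r_{j+1})/r_j^2\big\rfloor.
\]
Form a sequence $(g_i,e_i)_{i\ge0}$ from successive groups $j=0,1,\dots$, where group $j$ consists of $n_j$ copies of $(r_j^2,2^{-j}r_j^2)$. Since $\sum_jr_j^2<\infty$, we have $\sum_ig_i=\infty$. In particular the sequence is infinite, and $g_i\to0$.

Let $\rho_i=\sum_{k\ge i}e_k$. If $i$ belongs to group $j$, then $0<\rho_i\le r_j$, so $\rho_i^2\le g_i\le1$. For $i<0$ set $\rho_i=1$ and $g_i=0$. For all $i\in\Z$ and $\Lambda\ge1$ we have
\begin{equation}\label{scalar}
g_i-\Lambda(\rho_i-\rho_{i+1})\le\min\{\beta(\Lambda),\Lambda^{-2}\}.
\end{equation}
Indeed, the left side is nonpositive for $i<0$. In group $j$ it equals $r_j^2(1-2^{-j}\Lambda)$, which is positive only if $\Lambda<2^j$, and is then at most $r_j^2\le\min\{\beta(\Lambda),\Lambda^{-2}\}$.

\emph{Step 2: the OCP.} Take $A=0$, $B=[I_3\ \ 0]$ and $\ell(w)=\frac1{10}\|w\|^2-u^{(4)}$. For $i\in\Z$ put
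\[
y_i=\rho_i\big(1,\ \cos(\arctan i),\ \sin(\arctan i)\big)\in\R^3,\qquad\nu_i=(y_{i+1},g_i)\in\R^4.
\]
Let $\Gamma$ be the closure of $\{(y_i,\nu_i),(y_i,0)\mid i\in\Z\}$, and let $S$ be the convex hull of $\Gamma$. Then $S$ is compact and contains $0$ and $X\times\{0\}$. So the zero control steers each $x\in X$ to $0$ in one step.

By \eqref{scalar}, the affine inequality
\[
u^{(4)}-\Lambda(x-x^+)^{(1)}\le\min\{\beta(\Lambda),\Lambda^{-2}\}
\]
holds on $\Gamma$, and hence on $S$. It gives $\delta\le\beta$. Letting $\Lambda\to\infty$, it also gives $u^{(4)}\le0$ at steady states, so (H1) holds. Conditions (H2) and (H3) are void because $\calN=\{0\}$.

We have $\ell(y_i,\nu_i)\le1$ for $i<0$. For $i\ge0$,
\[
\ell(y_i,\nu_i)=\tfrac1{10}\big(2\rho_i^2+2\rho_{i+1}^2+g_i^2\big)-g_i\le-g_i/2.
\]
The pairs $(y_i,\nu_i)$ obey the dynamics and tend to $0$ as $i\to\infty$, while $\sum_i g_i=\infty$. So (G) fails, and with it strict pre-dissipativity.

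\emph{Step 3: failure of the turnpike property.} The $y_i$ lie on distinct extreme rays of the cone $\{x^{(1)}\ge\|(x^{(2)},x^{(3)})\|\}$. Taking the closure adds only the origin and points whose state is $(1,0,-1)$, which lies on yet another extreme ray. Hence a point $(ay_i,u)\in S$ with $a\geq0$ is a convex combination of $0$, $(y_i,0)$ and $(y_i,\nu_i)$. Every path starting at $y_{-k}$, $k\ge1$, therefore has the form
\[
x_i=a_iy_{i-k},\qquad u_i=a_{i+1}\nu_{i-k},\qquad1=a_0\ge a_1\ge\dots\ge0.
\]
Choose $T$ with $G_T:=\sum_{i=0}^{T-1}g_i\ge4k$, and let $N=k+T$. Every such path has $J\ge-a_kG_T$. The path with all $a_i=1$ is admissible and has $J\le k-G_T/2\le-G_T/4$. So the optimal path has $a_k\ge1/4$, and thus $\|x_i\|>1/4$ for all $i<k$. Since $k$ is arbitrary, the measure turnpike property fails on $X$.
\end{proof}

By Theorem \ref{dini}(i) and Remark \ref{recover}, \cite[Theorem 7]{LG} remains true, with a quadratic rate, when the KKT conditions are replaced by \eqref{D}. Part (ii) shows that no weaker monotone bound on $\delta$ would do. We do not claim that \eqref{D} is necessary for each individual problem; the exact condition is (G).

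\begin{rem}\label{holder}
Condition \eqref{D} can be checked from the geometry of $S$. Suppose that the reference minimizes $\ell$ over the set $S_e$ of steady states, and that for some $\theta\in(0,1)$,
\[
\operatorname{dist}(w,S_e)\le c\|x^+-x\|^\theta\qquad\forall w\in S_1.
\]
Since $\ell$ is Lipschitz on bounded sets, $\delta(\Lambda)\le\sup_{t\ge0}(ct^\theta-\Lambda t)=O(\Lambda^{-\theta/(1-\theta)})$. Thus \eqref{D} holds whenever $\theta>2/3$. Example \ref{ex2} shows that $\theta=2/3$ is not enough for (G).
\end{rem}

For the turnpike property we use the following reachability assumption.

\begin{assumption}\label{reach}
The set $\Xtp\subset X$ is bounded, and there is $M_0$ such that, for every $x_0\in\Xtp$ and every $N$, some admissible path of length $N$ starting at $x_0$ has $J\le M_0$.
\end{assumption}

\begin{rem}
Assumption \ref{reach} holds if both state and control can be driven to the reference within $S$ with a uniform exponential bound. In \cite{LG} such a bound is required only of the state. That suffices when $B$ is injective, but not for all mixed constraints. For instance, take $A=\operatorname{diag}(\frac12,\frac14)$, $B=0$, $\ell=\|w\|^2$ and
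\[
S=\{(x,u)\in\R^{2+1}\mid(x^{(1)})^2\le ux^{(2)},\ 0\le x^{(2)}\le1,\ 0\le u\le1\}.
\]
From $x_0=(1,1)$ the state decays exponentially. However, the only admissible control is $u\equiv1$, so the measure turnpike property fails at the optimal steady state $0$.
\end{rem}

\begin{thm}\label{turnpike}
Assume (G), which holds in particular under the KKT conditions or under the hypotheses of Theorem \ref{dini}(i).
\begin{enumerate}
\item[(i)] If (H1)--(H3) and Assumption \ref{reach} hold, then the OCP has the measure turnpike property at the reference on $\Xtp$.
\item[(ii)] If the OCP has the measure turnpike property at the reference on a set $\Xtp$ that contains a neighborhood of $0$ relative to $X$, then (H1)--(H3) hold.
\end{enumerate}
Thus, if $\Xtp$ contains such a neighborhood and satisfies Assumption \ref{reach}, then the measure turnpike property, strict dissipativity and (H1)--(H3) are equivalent.
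\end{thm}
\begin{proof}
(i) We use the counting argument of \cite{Gruene}. By Theorem \ref{main}(ii) and \eqref{summed}, every optimal path starting in $\Xtp$ satisfies
\[
\alpha(\sqrt\eps)\,\#\{i\mid\|w_i\|^2>\eps\}\le M_0+\sup_{\Xtp}V-\inf_XV<\infty.
\]

(ii) Decrease $r$ in (G) so that $X_r:=\{x\in X\mid\|x\|\le r\}\subset\Xtp$.

\emph{Step 1: costs are bounded below.} An optimal path starting in $X_r$ has at most $N_*=N_{r^2}$ pairs with $\|w_i\|>r$. It therefore consists of at most $N_*+1$ runs with $\|w_i\|\le r$ and at most $N_*$ other runs. Each run of the first kind costs at least $-M$. Each run of the second kind has length at most $N_*$ and starts at a state of norm at most $\kappa r$. By \eqref{short}, it costs at least $\sum q-c(1+(\sum q)^{1/2})$, which is bounded below. Hence $J$ is bounded below over all admissible paths starting in $X_r$.

\emph{Step 2: nearly optimal paths that wait.} Suppose that one of (H1)--(H3) fails. If (H1) or (H2) fails, let $\calD=\{\xi_k\mid k\in\Z\}$ and $\varphi$ be given by Lemma \ref{obstruction}(b) with $r'=r$. Otherwise let $\calD=\calC$ and $\varphi=\psi$. Put
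\[
\mu=\inf\{\varphi(x_0)+J\mid\text{admissible paths with }x_0\in\calD\}.
\]
By Lemma \ref{obstruction}(b) or \eqref{psi}, any such path can be extended backward in $\calD$ with zero controls, without changing $\varphi(x_0)+J$. A long enough extension starts in $X_r$. By Step 1, $\mu$ is finite.

We claim that there is $\rho>0$ with the following property. For every $\eta>0$ and every $k$, some admissible path $\tilde w$ of length at least $k$ starts in $\calD\cap X_r$ and satisfies
\begin{equation}\label{wait}
\varphi(\tilde x_0)+J(\tilde w)\le\mu+\eta,\qquad\tilde u_i=0\ \text{ and }\ \|\tilde x_i\|\ge2\rho\quad(i<k).
\end{equation}
Take a path whose value is within $\eta$ of $\mu$, and extend it backward by at least $k$ steps. If (H1) or (H2) fails, this proves the claim with $2\rho=\inf_i\|\xi_i\|$.

In the remaining case, extend the path so far that its initial state has norm at most $r/4$, and let $N$ be the resulting length. Take $\xi\in\calC\setminus\{0\}$ with $\psi(\xi)\le0$. Add the path $(tA_u^{i-N}\xi,0)$, where $t>0$ is chosen so that $\|tA_u^{-N}\xi\|=r/2$. The sum is admissible because only recession directions were added, and it starts in $\calC$. The addition leaves each $q(w_i)$ unchanged, so by \eqref{psi} it changes $\varphi(x_0)+J$ by $t\psi(\xi)\le0$. The new initial state has norm between $r/4$ and $3r/4$. Since $\tilde x_i=A_u^i\tilde x_0$ for $i<k$, the claim holds with $2\rho=r/(4\sup_{i\ge0}\|A_u^{-i}\|)$.

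\emph{Step 3: optimal paths wait too.} Let $w^*$ be the optimal path with the same initial state and length as $\tilde w$. Their midpoint is admissible, so
\[
\mu\le\varphi(\tilde x_0)+\tfrac12J(w^*)+\tfrac12J(\tilde w)-\tfrac14\sum q(w_i^*-\tilde w_i)\le\mu+\eta-\tfrac14\sum q(w_i^*-\tilde w_i).
\]
Thus $\sum_{i<k}\|Ku_i^*\|^2\le4\eta$. For fixed $k$ and small enough $\eta$, the dynamics give $\|x_i^*-\tilde x_i\|<\rho$ for $i<k$. By \eqref{wait}, $\|x_i^*\|>\rho$ for all $i<k$. Since $k$ is arbitrary, this contradicts the measure turnpike property.

The last assertion follows from (i), (ii) and Theorem \ref{main}(ii).
\end{proof}

In our first example every eigenvalue is unobservable and none is stable.

\begin{example}
We use the conic state constraint of \cite[Example 14]{LG}, with different dynamics and cost. Let $X=\{x\in\R^3\mid x^{(3)}\ge\|(x^{(1)},x^{(2)})\|\}$, $S=X\times\R^3$, $B=I$ and
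\[
A=\begin{bmatrix}\cos\frac\pi4&\sin\frac\pi4&0\\-\sin\frac\pi4&\cos\frac\pi4&0\\0&0&2\end{bmatrix},\qquad\ell(x,u)=\|u\|^2+ax^{(3)}+bu^{(3)},\qquad a\ge b.
\]
Here $C=0$. The KKT conditions hold at the origin, because on $S$
\[
\ell(w)-b(x^+-x)^{(3)}=\|u\|^2+(a-b)x^{(3)}\ge0.
\]
This identity also gives (H1), since $A-I$ is invertible. The cone $X$ is pointed, so $F=\{0\}$ and (H2) holds. Finally, $\calC$ is the ray generated by $(0,0,1)$, and $\psi(0,0,1)=a$.

By Theorem \ref{main}, the problem is always strictly pre-dissipative, and it is strictly dissipative exactly when $a>0$. The feedback $u=-Ax$ verifies Assumption \ref{reach} on bounded subsets of $X$. By Theorem \ref{turnpike}, the measure turnpike property holds on a bounded neighborhood of the vertex relative to $X$ exactly when $a>0$.
\end{example}

In the second example the steady state problem has no multiplier.

\begin{example}\label{ex2}
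Fix $\sigma>1$. Let $x^+=x-u^{(1)}$, $\ell(x,u)=x^2+\|u\|^2-u^{(2)}$ and
\[
S=\{(x,u)\in\R^{1+2}\mid|u^{(2)}|^\sigma\le u^{(1)}\le x\le1\}.
\]
The steady states are the points $(x,0)$ with $x\in[0,1]$, and the origin is the optimal one. At $x=u^{(1)}=t^\sigma$, $u^{(2)}=t$, the left side of \eqref{kkt} equals $-t+o(t)$ as $t\downarrow0$, whatever $\lambda$ is. So the KKT conditions fail for every $\sigma>1$.

The error bound of Remark \ref{holder} holds with $\theta=1/\sigma$, and $\calN=\{0\}$. For $\sigma<3/2$, Theorem \ref{dini} therefore gives strict dissipativity. The control $u=(x,0)$ reaches the origin in one step, so the measure turnpike property holds on $X=[0,1]$ by Theorem \ref{turnpike}.

For $\sigma\ge3/2$ and $0<x\le1/4$, the feedback $u=(8x^3,4x^2)$ satisfies the constraints and gives $\ell\le-x^2$. The resulting states $x_{i+1}=x_i(1-8x_i^2)$ are positive and decrease to zero, which forces $\sum_ix_i^2=\infty$. Hence (G) fails. The problem is thus strictly dissipative if and only if $\sigma<3/2$.
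\end{example}

\end{document}
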